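# The Price of Monotonic Improvement in Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution Strategies (ES) maximize a smoothed version of a black-box reward. Trust Region Evolution Strategies (TRES) reuses each batch of evaluations and is derived from a monotonic improvement guarantee. We ask how many evaluations any method with such a guarantee must spend. For rewards in $[-1,1]$, small $\varepsilon$ and dimension $d\ge\varepsilon^{-4}$, we show that finding an $\varepsilon$-stationary point of the Gaussian smoothing, while losing at most $1/4$ in value, takes $\Theta(\sqrt d/\varepsilon^4)$ evaluations. The lower bound covers all adaptive randomized algorithms with exact evaluations. Vanilla ES attains it, so in this range sample reuse saves at most a constant factor in the worst case. The lower bound also holds for i.i.d. perturbations from any fixed density with an integrable derivative. Dependence between coordinates can lower the cost. If they share a random Gaussian variance, uniform on $[1,1+\kappa]$, the complexity is $\Theta(\Lambda/\varepsilon^4)$ with $\Lambda=\min\{\sqrt d,1/\kappa\}$, for small $\kappa,\varepsilon$ and $d\ge\Lambda/\varepsilon^2$.

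## Introduction

Policy search in reinforcement learning is limited by the number of rollouts that one can afford. ES (Salimans et al. 2017) treats the return $F$ of a policy as a black box and optimizes

$$J(\theta)=\mathbb E\,F(\theta+Z),\qquad\theta\in\mathbb R^d,\tag{1}$$

where the perturbation $Z$ is usually Gaussian. Each batch of rollouts produces one gradient step and is then discarded.

Liu et al. (2019) proposed TRES to get more out of each batch. Using the independence of the coordinates of $Z$, they build a surrogate that lies below $J$ and agrees with it at the current parameter. Maximizing this surrogate cannot decrease $J$. Their practical algorithm optimizes an approximation of it for several epochs on the same data. Their guarantee concerns exact expectations, and leaves open how many evaluations monotonic improvement needs and how many of them reuse can save.

Existing bounds leave considerable room. For bounded rewards, the standard stochastic gradient analysis reaches $\|\nabla J\|\le\varepsilon$ in $O(d/\varepsilon^4)$ evaluations, and variance reduction suggests that reuse should lower the exponent to three. We determine the optimal rate in high dimension.

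Our contributions, all for rewards in $[-1,1]$ and sufficiently small $\varepsilon$, are the following.

- For $d\ge\varepsilon^{-4}$, every algorithm needs $\Omega(\sqrt d/\varepsilon^4)$ evaluations to reach an $\varepsilon$-stationary point without losing more than $1/4$ in value. This holds for i.i.d. perturbations from any fixed density with an integrable derivative.
- For Gaussian perturbations, vanilla ES matches this bound. In the same range, making every update an improvement, with any fixed confidence, costs at most a further factor $O(\sqrt{\log(1/\varepsilon)})$.
- The bound is also tight for i.i.d. Cauchy, Student and logistic perturbations. For Gaussians with a shared random variance of small spread $\kappa$, the tight factor is $\Lambda=\min\{\sqrt d,1/\kappa\}$ when $d\ge\Lambda/\varepsilon^2$.

## Background

Throughout, $F:\mathbb R^d\to[-1,1]$ is measurable and the initial parameter is $0$. We consider two kinds of search distribution.

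- **Factorized.** The coordinates of $Z$ are i.i.d. with an absolutely continuous density $q$ such that $q'\in L^1$.
- **Shared scale.** Here $Z=\sqrt S\,G$, where $G\sim\mathcal N(0,I)$ and $S$ is independent and uniform on $[1,1+\kappa]$, with $0\le\kappa\le1$. We write $\Lambda=\min\{\sqrt d,1/\kappa\}$.

The standard Gaussian belongs to both kinds. A standard deviation $\sigma$ is handled by rescaling, which replaces $\varepsilon$ with $\sigma\varepsilon$. In all cases the density of $Z$ has an integrable gradient, so $J$ is continuously differentiable.

### Query Complexity

Call $\theta$ an **$\varepsilon$-solution** if

$$\|\nabla J(\theta)\|\le\varepsilon\quad\text{and}\quad J(\theta)\ge J(0)-\tfrac14.\tag{2}$$

The second condition is much weaker than monotonic improvement. It ignores intermediate iterates and tolerates a constant loss. A lower bound for (2) therefore applies to every monotone method that reaches stationarity.

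Let $Q(d,\varepsilon)$ be the least $N$ for which some randomized algorithm, using at most $N$ exact evaluations of $F$, returns an $\varepsilon$-solution with probability at least $2/3$ for every $F$. Queries may be chosen adaptively anywhere in $\mathbb R^d$. Computation and reuse of data are unlimited.

### The ES Gradient Estimator

For standard Gaussian $Z$, the vanilla estimator with population $n$ is

$$\hat g=\frac1n\sum_{i=1}^nF(\theta+Z_i)Z_i,\qquad\mathbb E\hat g=\nabla J(\theta).\tag{3}$$

A random vector $V$ is $\tau$-subgaussian if $\mathbb Ee^{\langle a,V\rangle}\le e^{\tau\|a\|^2/2}$ for all $a$. If $X=F(\theta+Z)Z$ and $X'$ is an independent copy, convexity and symmetry give

$$\mathbb Ee^{\langle a,X-\mathbb EX\rangle}\le\mathbb E\cosh\langle a,X-X'\rangle\le\mathbb E\cosh(2\langle a,X\rangle)\le e^{2\|a\|^2}.$$

Hence $\hat g-\nabla J(\theta)$ is $(4/n)$-subgaussian.

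## Methodology

We first construct rewards for which every solution reveals a hidden direction, and derive the lower bound. We then give matching algorithms, starting with the Gaussian case. The proofs of the lemmas and of the upper bounds are in the supplementary material. Constants are not optimized.

### A Hard Family of Rewards

The construction multiplies a gate by a ramp. For a factorized distribution with $d\ge\varepsilon^{-4}$, the gate confines useful parameters to radius $O(d^{1/4})$, up to periodicity. The ramp keeps the gradient large for a distance of order $1/\varepsilon$ along a hidden direction. A solution must therefore have squared correlation of order $1/(\varepsilon^2\sqrt d)$ with that direction. One evaluation will contribute only $O(\varepsilon^2/d)$.

To treat both kinds of distribution together, suppose that, conditionally on some random variable $S$, the coordinates of $Z$ are independent and

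$$\mathbb E[e^{iZ_j}\mid S]=m(S)\in[\tfrac12,1]\quad\text{for all }j.\tag{4}$$

Set

$$\bar m=\mathbb Em,\qquad D=\sqrt{d+d^2\operatorname{Var}m},\qquad w=100\varepsilon,\qquad W=10\max\{D,w^{-2}\},$$

and assume

$$\varepsilon\le10^{-4},\qquad W\le d/4800.\tag{5}$$

In particular, $\sqrt d\ge48000$.

Fix a $C^1$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$, vanishes on $[2,\infty)$, and has $|\chi'|\le2$. Fix a $C^1$ function $\psi:\mathbb R\to[-1,1]$ with $0\le\psi'\le1$ and $\psi(t)=t$ for $|t|\le1/2$. Write $\sin x$ for the coordinatewise sine. For $u\in\mathbb R^d$, define

$$h(x)=\chi\Big(\frac{\bar md-\sum_j\cos x_j}{W}\Big),\qquad f_u(x)=h(x)\,\frac{7+\psi(w\langle u,\sin x\rangle)}8-\frac12.\tag{6}$$

Then $|f_u|\le1/2$. Periodicity prevents distant queries from amplifying the signal and removes any need for moments of $Z$.

Let $J_u(\theta)=\mathbb Ef_u(\theta+Z)$. Call $u$ *regular* if $0.9\le\|u\|^2\le1.1$ and $\sum_ju_j^4\le4/d$.

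**Lemma 1.** *Assume (4) and (5), and let $u$ be regular. If $J_u(\theta)\ge J_u(0)-0.27$ and $\|\nabla J_u(\theta)\|\le1.2\varepsilon$, then*

$$\|\sin\theta\|^2\le12W\quad\text{and}\quad|\langle u,\sin\theta\rangle|>\frac1{80w}.$$

Exact values of $f_u$ would reveal too much, so we round them once and for all. Divide the torus $(\mathbb R/2\pi\mathbb Z)^d$ into $k^d$ equal cubes. Give each cube an independent sign whose mean is the value of $f_u$ at its center. These signs define a periodic reward $F:\mathbb R^d\to\{-1,1\}$, with smoothing $J_F$.

**Lemma 2.** *For each $u$, as $k\to\infty$,*

$$\sup_\theta\big(|J_F(\theta)-J_u(\theta)|+\|\nabla J_F(\theta)-\nabla J_u(\theta)\|\big)\to0\quad\text{in probability}.$$

**Lemma 3.** *Draw $u\sim\mathcal N(0,I/d)$ and then draw $F$ as above, with $k^d\ge N$. If an algorithm makes at most $N$ evaluations and outputs $v$ with $\|v\|\le1$, then*

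$$\mathbb E\langle v,u\rangle^2\le\frac{2+Nw^2/48}{d}.$$

### The Lower Bound

**Theorem 1.**

*(a) For every factorized distribution there is $c_q>0$, depending only on $q$, such that for $\varepsilon\le c_q$ and $d\ge1/(c_q\varepsilon^2)$,*

$$Q(d,\varepsilon)\ge c_q\min\{\sqrt d/\varepsilon^4,\ d/\varepsilon^2\}.$$

*(b) There is an absolute $c>0$ such that, for a shared scale with $\kappa\le c$, $\varepsilon\le c$ and $d\ge1/(c\varepsilon^2)$,*

$$Q(d,\varepsilon)\ge c\min\{\Lambda/\varepsilon^4,\ d/\varepsilon^2\}.$$

*Proof.* First assume (4) and (5). Take an $N$-query algorithm that succeeds with probability at least $2/3$ on every reward, and run it on the random reward of Lemma 3.

The variables $\|u\|^2$ and $\sum_ju_j^4$ have means $1$ and $3/d$ and variances $2/d$ and $96/d^3$. By Chebyshev's inequality, $u$ is regular with probability at least $1-296/d\ge0.99$. By Lemma 2 and dominated convergence, we can choose $k$ with $k^d\ge N$ so that the supremum in that lemma is at most $0.1\varepsilon$ with probability at least $0.99$.

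With probability at least $1/2$, the output $\hat\theta$ therefore satisfies the hypotheses of Lemma 1. On this event, the vector $v=\sin\hat\theta/\max\{\|\sin\hat\theta\|,\sqrt{12W}\}$ satisfies $\langle v,u\rangle^2\ge1/(76800w^2W)$. Lemma 3 gives

$$2+\frac{Nw^2}{48}\ge\frac d{153600\,w^2W}.$$

The right side exceeds $4$ by (5), so

$$N\ge\frac d{6400\,w^4W}=\frac1{64000}\min\Big\{\frac d{Dw^4},\frac d{w^2}\Big\}.\tag{7}$$

For (a), continuity of the characteristic function provides $\omega>0$ and $\varphi\in\mathbb R$ with $\mathbb Ee^{i(\omega Z_1-\varphi)}\in[1/2,1]$. Thus $Z'=\omega Z-\varphi\mathbf 1$ satisfies (4) with constant $m$, and $D=\sqrt d$. Given a reward $F'$ with smoothing $J'$ under $Z'$, the reward $F(x)=F'(\omega x-\varphi\mathbf 1)$ has $J(\theta)=J'(\omega\theta)$. An $\varepsilon$-solution for $F$ therefore gives an $(\varepsilon/\omega)$-solution for $F'$. For small enough $c_q$, condition (5) holds at this accuracy and (7) proves the claim.

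For (b), take $m=e^{-S/2}$, which is at least $1/2$ for small $\kappa$. Since $\operatorname{Var}m\le\kappa^2$, we have $D\le\sqrt d+\kappa d\le2d/\Lambda$. For small enough $c$, condition (5) holds and (7) applies. ∎

### Monotonic Improvement without Reuse

In this subsection $Z$ is standard Gaussian. The noise in (3) can have squared norm of order $d/n$. The next lemma shows that its nonlinear effect on $J$ is only of order $\sqrt d/n$.

**Lemma 4.** *Let $V$ be $\tau$-subgaussian, let $V'$ be an independent copy, and for fixed $\theta$ put $R=J(\theta+V)-J(\theta)-\langle\nabla J(\theta),V\rangle$.*

*(i) If $\tau\sqrt d\le1/2$, then $\mathbb E|R|\le2\tau\sqrt d$.*

*(ii) If $\ell\ge1$ and $b=\tau(\sqrt{d\ell}+\ell)\le1/6$, then*

$$\Pr(R<-10b)\le e^{-\ell},\qquad\Pr(|\langle V,V'\rangle|>3b)\le2e^{-\ell}.$$

Part (i) is enough for vanilla ES. To make every update an improvement, we add a test that stops before the gradient becomes too small to pay for the noise.

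**Algorithm 1: ES with a stopping test**

1. Given $\varepsilon$ and $\delta$, set $\ell=\ln\frac{567}{\varepsilon^2\delta}$, $n=\lceil2880(\sqrt{d\ell}+\ell)/\varepsilon^2\rceil$ and $\theta=0$.
2. Repeat at most $\lfloor80/\varepsilon^2\rfloor+1$ times:
   - Compute two independent estimates $\hat g,\hat g'$ by (3).
   - If $\langle\hat g,\hat g'\rangle\le\varepsilon^2/2$, return $\theta$. Otherwise set $\theta\leftarrow\theta+\hat g$.
3. Return $\theta$.

**Theorem 2.** *Let $Z$ be standard Gaussian, $d\ge1$ and $0<\varepsilon\le1$.*

*(a) Run vanilla ES, $\theta_{t+1}=\theta_t+\hat g_t$, for $K=\lceil45/\varepsilon^2\rceil$ iterations with population $n=\lceil960K\sqrt d\rceil$. A uniformly chosen iterate among $\theta_0,\dots,\theta_{K-1}$ is an $\varepsilon$-solution with probability at least $2/3$. The cost is $O(\sqrt d/\varepsilon^4)$.*

*(b) For $0<\delta<1$, Algorithm 1 uses $O((\sqrt{d\ell}+\ell)/\varepsilon^4)$ evaluations. With probability at least $1-\delta$, every update increases $J$ by at least $\varepsilon^2/40$ and the output has $\|\nabla J\|\le\varepsilon$.*

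Theorems 1 and 2 limit what any refinement of TRES can achieve. For small $\varepsilon$ and $d\ge\varepsilon^{-4}$, no choice of surrogate, trust region, epoch count or search directions beats vanilla ES on task (2) by more than a constant factor in the worst case.

They also restrict faster rates in $\varepsilon$. Suppose a bound $Q=O(d^\alpha\varepsilon^{-\beta})$ holds for all $d$ and $\varepsilon$. Letting $d\to\infty$ gives $\alpha\ge1/2$, and taking $d\asymp\varepsilon^{-4}$ gives $4\alpha+\beta\ge6$. In particular, a rate of $\varepsilon^{-3}$ must carry a factor of at least $d^{3/4}$.

### Other Search Distributions

Define a score vector $\xi$ by $\xi_j=-q'(Z_j)/q(Z_j)$ in the factorized case and by $\xi=G/\sqrt S$ in the shared-scale case. We use ES with population one and a rounded reward. At step $t$, evaluate $F(\theta_t+Z_t)$, draw a sign $Y_t$ with that mean, and set

$$\theta_{t+1}=\theta_t+\eta Y_t\xi_t.\tag{8}$$

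**Theorem 3.** *Let $d\ge1$ and $0<\varepsilon\le1$. For suitable $\eta$ and $N$, a uniformly chosen iterate among $\theta_0,\dots,\theta_{N-1}$ in (8) is an $\varepsilon$-solution with probability at least $2/3$, where*

*(a) $N=O_q(\sqrt d/\varepsilon^4)$ for a factorized distribution whose density is positive and $C^2$, with $q'/q$ and $q''/q$ bounded;*

*(b) $N=O(\Lambda/\varepsilon^4)$ for a shared scale.*

The Cauchy, Student and logistic densities satisfy (a). Combining the three theorems gives the following.

**Corollary.** *For the Gaussian density and every density in Theorem 3(a),*

$$Q(d,\varepsilon)=\Theta_q(\sqrt d/\varepsilon^4)\quad\text{when }\varepsilon\le c_q\text{ and }d\ge\varepsilon^{-4}.$$

*For a shared scale,*

$$Q(d,\varepsilon)=\Theta(\Lambda/\varepsilon^4)\quad\text{when }\kappa,\varepsilon\le c\text{ and }d\ge\Lambda/\varepsilon^2.$$

The factor $\sqrt d$ thus comes from the independence of the coordinates, which is also the property behind the TRES surrogate. A fixed $\kappa>0$ removes it, at the cost of changing the objective (1).

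## Related Work

Besides TRES, methods that reuse samples in parameter space include importance mixing (Wierstra et al. 2014) and importance weighting (Zhao et al. 2013; Campos, Giro-i-Nieto, and Torres 2018). Xu, Gao, and Gu (2020) obtain an $\varepsilon^{-3}$ rate for policy gradients by variance reduction, with constants that depend on the variance of the estimator. Papini, Pirotta, and Restelli (2019) choose batch sizes that ensure monotonic improvement with high probability. These works give algorithms and upper bounds, whereas Theorem 1 constrains all algorithms.

The classical zeroth-order rates are linear in $d$ (Ghadimi and Lan 2013; Nesterov and Spokoiny 2017). Yue et al. (2023) and Akiyama (2026) replace $d$ by the trace norm of the Hessian when the smooth objective itself can be queried. The Hessian of a Gaussian smoothing has trace norm $O(\sqrt d)$, so these are the closest precedents for our upper bounds, although we observe only the unsmoothed reward. The interaction of update noise with curvature is classical in ES theory (Beyer 2001), and Dailey et al. (2026) study it in a quadratic model.

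Among lower bounds, Xia and Yuan (2026) prove $\Omega(d/\varepsilon^4)$ for general smooth stochastic zeroth-order optimization, even with sample reuse. Theorem 2 shows that such a bound cannot hold for the ES objective. Paczolay et al. (2026) prove $\varepsilon^{-4}$ and $\varepsilon^{-3}$ bounds for reward-and-score oracles, building on Arjevani et al. (2023). We know of no earlier work that determines the joint dependence on $d$ and $\varepsilon$ for task (2).

Several of our tools are standard. Hidden linear signals are common in zeroth-order lower bounds (Shamir 2013). Lemma 3 adapts the integration by parts behind the van Trees inequality (Gill and Levit 1995). The two-copy computation in Lemma 4 and the quadratic stopping test come from Gaussian signal detection (Ingster and Suslina 2003). The main new ingredient is the family (6), which turns a requirement on the value into a requirement on estimation.

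## Conclusion and Future Work

For bounded rewards, small $\varepsilon$ and $d\ge\varepsilon^{-4}$, reaching stationarity of the Gaussian ES objective without a large loss in value costs $\Theta(\sqrt d/\varepsilon^4)$ evaluations, and vanilla ES is optimal up to a constant. This is a worst-case statement whose hard rewards are rough, so it is compatible with the empirical gains reported for TRES. We have not determined the complexity for $d\ll\varepsilon^{-4}$, where reuse may help. We also leave open whether the logarithmic factor in Theorem 2(b) is necessary.

## Supplementary Material

### Proof of Lemma 1

Let $X=\theta+Z$. By (4), the conditional means of $\cos X_j$ and $\sin X_j$ given $S$ are $m\cos\theta_j$ and $m\sin\theta_j$. Put $C=\sum_j\cos\theta_j$ and $T=\sum_j\cos X_j$. Then $\mathbb ET=\bar mC$ and $\operatorname{Var}T\le D^2$, so

$$\Pr(|T-\bar mC|\ge W)\le0.01.\tag{9}$$

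**The gate.** At $\theta=0$, (9) gives $\mathbb Eh(Z)\ge0.99$, and hence $J_u(0)+\frac12\ge\frac34\cdot0.99$. Since $f_u+\frac12\le h$, the hypothesis on $J_u(\theta)$ implies $\mathbb Eh(X)\ge0.45$.

If $\bar m(d-C)\ge3W$, then (9) would give $\mathbb Eh(X)\le0.01$. Therefore $d-C\le6W$. Both $\sin^2t$ and $(1-\cos t)^2$ are at most $2(1-\cos t)$, so

$$\|\sin\theta\|^2\le12W,\qquad\sum_j(1-\cos\theta_j)^2\le12W.\tag{10}$$

**The ramp.** Suppose that $|\langle u,\sin\theta\rangle|\le1/(80w)$. Put $A=\sum_ju_j^2\cos X_j$ and $B=\langle u,\sin X\rangle$. Regularity, Cauchy–Schwarz, (5) and (10) give

$$\mathbb E[A\mid S]\ge\tfrac12\big(0.9-\sqrt{48W/d}\big)\ge0.4.$$

Conditional independence gives $\mathbb E|A-\mathbb E[A\mid S]|\le2/\sqrt d\le0.01$. It also gives, since $w\le0.01$,

$$\mathbb E|B|\le|\langle u,\sin\theta\rangle|+\|u\|\le\frac1{40w}.$$

By Markov's inequality, $\Pr(w|B|>1/2)\le0.05$, so $\mathbb E[h(X)\psi'(wB)]\ge0.4$. Differentiating (6) along $u$ yields

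$$\langle\nabla f_u(X),u\rangle\ge\frac w8h(X)\psi'(wB)A-\frac{2|B|}W.$$

Take expectations and use $0\le h\psi'\le1$ and $W\ge10/w^2$:

$$\langle\nabla J_u(\theta),u\rangle\ge\frac w8(0.4\cdot0.4-0.01)-\frac w{200}=1.375\,\varepsilon.$$

Since $\|u\|\le1.05$, this gives $\|\nabla J_u(\theta)\|>1.3\varepsilon$, a contradiction. ∎

### Proof of Lemma 2

Periodize the density of $Z$ and its $d$ partial derivatives. Up to sign, the values of $J_F-J_u$ and of its partial derivatives are integrals of $F-f_u$ against translates of these $d+1$ functions. Translation is continuous in $L^1$ of the torus, so the translates form a compact set.

Since $|F-f_u|\le2$, a finite net reduces the claim to showing that $\int(F-f_u)\phi\to0$ in probability for each bounded $\phi$. The mean of this integral tends to zero by uniform continuity of $f_u$. Its variance is at most $\|\phi\|_\infty^2(2\pi)^{2d}k^{-d}$. ∎

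### Proof of Lemma 3

Condition on the internal randomness of the algorithm. Repeated queries to a cube can be answered from memory, and extra queries can be ignored. We may therefore assume that it queries exactly $N$ distinct cubes.

Let $Y\in\{-1,1\}^N$ be the answers. The center $x_t$ of the $t$-th cube is determined by $Y_1,\dots,Y_{t-1}$, and $v$ is determined by $Y$. The likelihood and its score are

$$P_u(Y)=\prod_t\frac{1+Y_tf_u(x_t)}2,\qquad\Sigma=\nabla_u\log P_u(Y)=\sum_t\frac{Y_t\nabla_uf_u(x_t)}{1+Y_tf_u(x_t)}.$$

By (6), $\|\nabla_uf_u(x)\|^2\le w^2d/64$ for every $x$. Given $u$, the summands of $\Sigma$ are martingale differences with conditional second moments $\|\nabla_uf_u\|^2/(1-f_u^2)\le w^2d/48$. Hence $\mathbb E\|\Sigma\|^2\le Nw^2d/48$.

For each fixed $Y$, apply Gaussian integration by parts in direction $v$ to the function $u\mapsto\langle v,u\rangle P_u(Y)$. Summing over $Y$ gives

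$$d\,\mathbb E\langle v,u\rangle^2=\mathbb E\|v\|^2+\mathbb E[\langle v,u\rangle\langle v,\Sigma\rangle]\le1+\frac d2\mathbb E\langle v,u\rangle^2+\frac{\mathbb E\|\Sigma\|^2}{2d}.$$

Rearranging proves the lemma. ∎

### Proof of Lemma 4

Let $\Gamma=\langle V,V'\rangle$, and let $G$ be an independent standard Gaussian vector. For $|t|\tau\le1/2$,

$$\mathbb Ee^{t\Gamma}\le\mathbb Ee^{\tau t^2\|V\|^2/2}=\mathbb Ee^{t\sqrt\tau\langle G,V\rangle}\le\mathbb Ee^{\tau^2t^2\|G\|^2/2}=(1-\tau^2t^2)^{-d/2}\le e^{\tau^2t^2d}.\tag{11}$$

Put $\Phi(V,z)=e^{\langle V,z\rangle-\|V\|^2/2}-1-\langle V,z\rangle$. Gaussian integration gives

$$R=\mathbb E_G[F(\theta+G)\Phi(V,G)],\qquad\mathbb E_G[\Phi(V,G)\Phi(V',G)]=e^\Gamma-1-\Gamma\ge0.$$

For any bounded measurable $a$, Cauchy–Schwarz in $G$ and $|F|\le1$ now give

$$\big(\mathbb E[a(V)R]\big)^2\le\mathbb E\big[a(V)a(V')(e^\Gamma-1-\Gamma)\big].\tag{12}$$

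Exchanging expectations is justified by (11) at $t=1$, since $\tau\le1/2$ in both parts.

For (i), take $a=\operatorname{sign}R$. Since $\mathbb E\Gamma=0$, we get $(\mathbb E|R|)^2\le e^{\tau^2d}-1\le2\tau^2d$.

For (ii), take $t=\pm\ell/(2b)$ in (11) to obtain $\mathbb Ee^{\ell|\Gamma|/(2b)}\le2e^{\ell/4}$. Markov's inequality gives the bound on $\Gamma$.

Suppose that the event $\mathcal E=\{R<-10b\}$ has probability greater than $e^{-\ell}$. Let $\mathbb E_*$ denote expectation conditional on this event for both $V$ and $V'$. Then

$$\mathbb E_*e^{\ell|\Gamma|/(2b)}\le2e^{9\ell/4}\le e^{3\ell},$$

and Jensen's inequality gives $\mathbb E_*e^{|\Gamma|/(6b)}\le e$. Since $6b\le1$, comparing power series shows that $e^\Gamma-1-\Gamma\le36b^2e^{|\Gamma|/(6b)}$. Taking $a=\mathbf 1_{\mathcal E}/\Pr(\mathcal E)$ in (12) yields

$$(\mathbb E[R\mid\mathcal E])^2\le36e\,b^2<100b^2.$$

This contradicts the definition of $\mathcal E$. ∎

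### Proof of Theorem 2

For a unit vector $v$,

$$|v^\top\nabla^2J\,v|\le\mathbb E|\langle v,Z\rangle^2-1|=4/\sqrt{2\pi e}<1,$$

so $\nabla J$ is $1$-Lipschitz. Condition on the current iterate $\theta$, and write $g=\nabla J(\theta)$, $V=\hat g-g$ and $\tau=4/n$. Then $J(\theta+g)\ge J(\theta)+\|g\|^2/2$ and $\|\nabla J(\theta+g)\|\le2\|g\|$.

Let $\zeta$ be the component of $V$ along $\nabla J(\theta+g)$, or zero if that gradient vanishes. Let $R$ be the remainder of Lemma 4 at the point $\theta+g$. Since $2\|g\||\zeta|\le\|g\|^2/4+4\zeta^2$,

$$J(\theta+\hat g)\ge J(\theta)+\tfrac14\|g\|^2-4\zeta^2+R.\tag{13}$$

**Part (a).** By Lemma 4(i), $\mathbb E[4\zeta^2+|R|]\le24\sqrt d/n\le1/(40K)$ at each iteration. With probability at least $0.9$, the sum of these errors over all $K$ iterations is at most $1/4$.

On that event, every iterate has value at least $J(0)-1/4$. Summing (13) and using $|J|\le1$ also gives $\sum_{t<K}\|\nabla J(\theta_t)\|^2\le9$. At most a fifth of these iterates therefore have gradient norm above $\varepsilon$. The success probability is at least $0.9\cdot0.8>2/3$.

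**Part (b).** Here $b=\tau(\sqrt{d\ell}+\ell)\le\varepsilon^2/720$. Put $V'=\hat g'-g$. By subgaussian tail bounds and Lemma 4(ii), the following all hold except with conditional probability $7e^{-\ell}$:

$$|\langle g,V+V'\rangle|\le2\|g\|\sqrt{\tau\ell},\qquad|\langle V,V'\rangle|\le3b,\qquad\zeta^2\le2\tau\ell,\qquad R\ge-10b.$$

There are at most $81/\varepsilon^2$ iterations, so these inequalities hold throughout with probability at least $1-\delta$. Since $\tau\ell\le b$, they imply

$$\big|\langle\hat g,\hat g'\rangle-\|g\|^2\big|\le\tfrac14\|g\|^2+7b.$$

If the test stops the algorithm, then $\frac34\|g\|^2\le\varepsilon^2/2+7b$, so $\|g\|\le\varepsilon$. Otherwise $\|g\|^2\ge\varepsilon^2/5$, and (13) gives an increase of at least $\varepsilon^2/20-18b\ge\varepsilon^2/40$. At most $80/\varepsilon^2$ such increases are possible, so the test stops the algorithm within the allowed iterations. ∎

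### Proof of Theorem 3

In case (a), rescale so that $|q'|\le q$ and $|q''|\le q$. This changes $\varepsilon$ by a factor depending only on $q$. In both cases we then have $\mathbb E[F(\theta+Z)\xi]=\nabla J(\theta)$ and $\mathbb E\xi\xi^\top\preceq I$. In particular, $\|\nabla J\|\le1$.

We show below that, for all $\theta$, both signs and $0<\eta\le1/M$,

$$\mathbb E\big|J(\theta\pm\eta\xi)-J(\theta)\mp\eta\langle\nabla J(\theta),\xi\rangle\big|\le M\eta^2,\tag{14}$$

where $M=7\sqrt d$ in case (a) and $M=5\Lambda$ in case (b).

**From (14) to the theorem.** Take $N=\lceil450^2M/\varepsilon^4\rceil$ and $\eta=1/(40\sqrt{MN})\le1/M$. We can write

$$J(\theta_{t+1})-J(\theta_t)=\eta\|\nabla J(\theta_t)\|^2+X_t+U_t,$$

where $X_t=\eta\langle\nabla J(\theta_t),Y_t\xi_t-\nabla J(\theta_t)\rangle$ is a martingale difference with $\mathbb EX_t^2\le\eta^2$. Adding (14) over the two signs gives $\mathbb E|U_t|\le2M\eta^2$.

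Markov's inequality gives $\Pr(\sum_t|U_t|>1/8)\le0.01$. Doob's inequality gives $\Pr(\max_s|\sum_{t<s}X_t|>1/8)\le0.04$. Outside these events, every iterate has value at least $J(0)-1/4$, and $\eta\sum_{t<N}\|\nabla J(\theta_t)\|^2\le9/4$.

Since $\eta N\ge45/(4\varepsilon^2)$, at most a fifth of the iterates have gradient norm above $\varepsilon$. The success probability is at least $0.95\cdot0.8>2/3$.

**Proof of (14) in case (a).** The vector $V=\pm\eta\xi$ has i.i.d. centered coordinates bounded by $\eta\le1/7$. Put $s=-q'/q$ and $\Delta_a(z)=q(z-a)/q(z)-1$. Both have mean zero under $q$. For $|a|\le1/2$ we have $q(z-a)\le2q(z)$, so Taylor's theorem gives

$$|\Delta_a|\le2|a|,\qquad|\Delta_a-as|\le a^2.$$

Let $\tilde Z$ be a fresh perturbation and write $\Delta_j=\Delta_{V_j}(\tilde Z_j)$. The remainder in (14) is $R_1+R_2$, where

$$R_1=\mathbb E_{\tilde Z}\Big[F(\theta+\tilde Z)\Big(\prod_j(1+\Delta_j)-1-\sum_j\Delta_j\Big)\Big],$$

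$$R_2=\mathbb E_{\tilde Z}\Big[F(\theta+\tilde Z)\sum_j\big(\Delta_j-V_js(\tilde Z_j)\big)\Big].$$

The term $R_1$ is exactly the error of the local approximation of Liu et al. (2019) at $\theta+V$. Orthogonality of the summands gives $|R_2|\le\eta^2\sqrt d$.

Let $V'$ be an independent copy of $V$. Put $c_j=\int\Delta_{V_j}\Delta_{V'_j}\,q$ and $\Pi_j=\prod_{i\le j}(1+c_i)$. The Cauchy–Schwarz argument for (12) gives

$$(\mathbb E|R_1|)^2\le\mathbb E\Big|\Pi_d-1-\sum_jc_j\Big|=\mathbb E\Big|\sum_jc_j(\Pi_{j-1}-1)\Big|.$$

The $c_j$ are i.i.d., with $|c_j|\le4\eta^2$ and mean $\mu=\int(\mathbb E\Delta_{V_1})^2q\in[0,\eta^4]$. Set $x=\eta^4d\le1/18$. Since $\mathbb E\Pi_j\ge1$,

$$\mathbb E(\Pi_j-1)^2\le(1+18\eta^4)^d-1\le36x.$$

Split $c_j=(c_j-\mu)+\mu$ in the sum $\sum_jc_j(\Pi_{j-1}-1)$. The first part is a martingale with $L^2$ norm at most $\sqrt{16\eta^4d\cdot36x}=24x$. The second has norm at most $6x^{3/2}$. Hence $\mathbb E|R_1|\le\sqrt{30x}\le6\eta^2\sqrt d$, which proves (14).

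**Proof of (14) in case (b).** Write $P_tf(\theta)=\mathbb Ef(\theta+\sqrt t\,G)$, so that $J=\mathbb E_SP_SF$. We first show that

$$|P_tJ-J|\le2\Lambda t,\qquad\|\nabla P_tJ-\nabla J\|\le2\Lambda t.\tag{15}$$

For $s\ge1$ and a unit vector $v$, differentiating the Gaussian density gives

$$|\partial_sP_sF|\le\tfrac12\mathbb E\big|\|G\|^2-d\big|\le\tfrac12\sqrt{2d},$$

$$|\partial_s\langle v,\nabla P_sF\rangle|\le\tfrac12\mathbb E\big|\langle v,G\rangle(\|G\|^2-d-2)\big|\le\tfrac12\sqrt{2d+4}.$$

Both left sides of (15) are therefore at most $2\sqrt d\,t$. For $\kappa>0$ we also have

$$P_tJ-J=\frac1\kappa\Big(\int_{1+\kappa}^{1+\kappa+t}-\int_1^{1+t}\Big)P_sF\,ds.$$

Since $|P_sF|\le1$ and $\|\nabla P_sF\|\le1$ for $s\ge1$, both are also at most $2t/\kappa$. This proves (15).

Given $S$, the step $\pm\eta\xi$ is distributed as $rG$ with $r=\eta/\sqrt S\le\eta\le1$. Expand in Hermite polynomials:

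$$J(\theta+rz)=P_{r^2}J(\theta)+r\langle\nabla P_{r^2}J(\theta),z\rangle+\rho(z),$$

where $\rho$ contains the terms of degree at least two.

For each $s\ge1$, the function $z\mapsto P_sF(\theta+rz)$ is the image of $z\mapsto F(\theta+\sqrt{s+r^2}\,z)$ under the Ornstein–Uhlenbeck operator with correlation $r/\sqrt{s+r^2}\le r$. This operator multiplies terms of degree $j$ by the $j$-th power of the correlation. Since $|F|\le1$, averaging over $s$ gives $\|\rho\|_{L^2}\le r^2$.

By (15), the left side of (14) is at most $2\Lambda\eta^2+2\Lambda\eta^3+\eta^2\le5\Lambda\eta^2$. ∎
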